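# Prescribed Interactions: The Cost of an Isometry on a Known Sparsity Pattern

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper asks how many binary measurements are needed to make the sensing matrix of a multilinear system nearly isometric on one known pattern of $S$ interactions. For linear systems, fewer than $2S$ measurements give an exact isometry. We show that for every fixed order $D\ge3$, some patterns require $S^{3D/(2D+2)-o(1)}$ measurements, however the inputs are chosen and weighted. For a typical pattern and a polynomially wide range of sample sizes, no design improves on the mean squared correlation of i.i.d. inputs by more than a factor $1+o(1)$. A vanishing fraction of the interactions can even cost as much as all of them. The proof replaces an arbitrary design by short sketches, over which a union bound is affordable.**

## I. Introduction

Nazer and Nowak [1] modeled interactions among genes by a sparse multilinear function and showed that it can be identified from random binary inputs. They observed that the pattern of the interactions may affect the number of measurements. Disjoint interactions give light tails, a dense cluster gives heavy tails, and the combinatorial dimension $\alpha$ interpolates between the two.

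Random inputs are natural when the pattern is unknown. Suppose instead that a first screen has revealed the pattern, and that a second experiment must estimate its $S$ coefficients. The inputs may now be tailored to the pattern. *Can they do better than random inputs?*

At both extremes considered in [1] they can. For fixed order, classical designs make the relevant columns exactly orthogonal with $O(S)$ measurements, whereas $K$ random measurements leave correlations of order $1/\sqrt K$. One might expect the same for every pattern. We show that this fails between the extremes. For typical patterns of dimension $2<\alpha<D$, exact orthogonality takes polynomially more than $S$ measurements. Until the budget is polynomially larger than $S$, knowing the pattern gives asymptotically no reduction in the correlations.

### A. Related Work

In experimental design, a prescribed pattern is called a requirement set. Most constructions for requirement sets are *regular*, meaning that the inputs form a linear code [2]–[4]. Nonregular designs can be smaller and have an extensive literature [5]. Carathéodory's theorem always gives a weighted orthogonal design with $O(S^2)$ points, as in the small sample spaces of [6].

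Bollobás and Pikhurko [7] studied integer labelings of graphs with distinct differences or sums along the edges. They found that $M^{3/2+o(1)}$ edges on $M$ vertices can be as demanding as the complete graph. Our treatment of regular designs in Section V is a hypergraph analogue of their work, and we claim little novelty for it.

Our main contribution concerns arbitrary designs. At fixed order, the lower bounds we know of are variants of Rao's bound [8] and are linear in $S$. Quadratic lower bounds are known for special sets of trigonometric frequencies [9]. They rest on additive structure that cannot help at fixed order (see Remark 2).

The proof borrows several ideas. Approximation by a random subsample is Maurey's empirical method, which was used for restricted isometries in [10] and at several scales in [11]. Those papers sample the coordinates of a sparse vector, while we sample the rows of a design. Our estimator of a squared norm is familiar from high-dimensional testing [12]. Extracting a lower bound from the information in a subsample is in the spirit of Katz and Trevisan [13].

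## II. Problem Statement

There are $M$ inputs $a=(a_1,\dots,a_M)\in\{-1,1\}^M$. An interaction is a set $t\subseteq\{1,\dots,M\}$, with monomial $\chi_t(a)=\prod_{i\in t}a_i$. Let $\mathcal U$ be a family of $N\ge3$ candidate interactions. Unless stated otherwise, it consists of all sets of size $D$, so that $N=\binom MD$. A *pattern* is a subset $T\subseteq\mathcal U$ of size $S\geq2$, and the output of the system is
$$u=\sum_{t\in T}x_t\,\chi_t(a).$$

A *design* is a probability measure $\mu$ on $\{-1,1\}^M$, and its *size* is the number of points in its support. An ordinary experiment with $K$ measurements is a design of size at most $K$. Allowing arbitrary weights only strengthens our lower bounds. Put
$$g_{st}=\mathbb E_{a\sim\mu}[\chi_s(a)\chi_t(a)],\qquad \mathbf G_T=(g_{st})_{s,t\in T}.$$

*Definition 1:* $K_\delta(T)$ is the smallest size of a design with $\|\mathbf G_T-\mathbf I\|\le\delta$ in operator norm. A design with $\mathbf G_T=\mathbf I$ is *orthogonal* on $T$.

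This is the restricted isometry property of [1], imposed on a single support. We also use the mean squared correlation
$$\mathcal E_T(\mu)=\frac1{S(S-1)}\sum_{s,t\in T,\ s\ne t}g_{st}^2\ \le\ \frac{\|\mathbf G_T-\mathbf I\|^2}{S-1}.\tag{1}$$

*Remark 1:* Suppose the inputs may range over $[-1,1]$ and the $K$ outputs carry independent noise of unit variance. Each least squares coefficient then has variance $(\mathbf G_T^{-1})_{tt}/K\ge1/K$. Equality holds for all $t$ exactly when $\mathbf G_T=\mathbf I$, which forces the relevant inputs to be binary.

The letters $c,C$ denote positive absolute constants whose values may change, and $c_D$ depends only on $D$. A *random pattern* is uniformly distributed among the $S$-element subsets of $\mathcal U$.

## III. Summary of Main Results

Define
$$K^*=\min\left\{N,\ \frac{S^{3/2}}{M\ln^2N}\right\}.$$

*Theorem 1:* With probability at least $1-4N^{-M}$, a random pattern satisfies, for all $0\le\delta\le1/2$,
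$$c\min\left\{\frac S{\delta^2},\,K^*\right\}\le K_\delta(T)\le\min\left\{\frac{CS}{\delta^2},\,(2M)^D\right\},$$
where $S/0=\infty$.

Thus $K_\delta(T)$ has order $S/\delta^2$ whenever $\delta\ge\sqrt{S/K^*}$. If $D$ is fixed and $S\ge(NM\ln^2N)^{2/3}$, the theorem gives the order of $K_\delta(T)$ for every $\delta\le 1/2$. Corollaries 1 and 2 give sharp constants for the mean squared correlation and for exact orthogonality.

*Theorem 2:* Fix $D\ge3$. For large $S$, the maximum of $K_0(T)$ over all $M$ and all patterns of $S$ interactions of order $D$ satisfies
$$c_D\left(\frac{S^{3/2}}{\ln^2S}\right)^{D/(D+1)}\le\max_T K_0(T)\le4^DS^{2D/(D+1)}.$$
If only regular designs are allowed, the upper bound still holds, and the lower bound improves to $c_D(S^2/\ln S)^{D/(D+1)}$ for every $D\ge2$.

Random patterns with $S=\lfloor M^\alpha\rfloor$ and $1\le\alpha<D$ are the usual models of combinatorial dimension $\alpha$ [14]. For these patterns, our results give the following exponents of $M$, up to logarithmic factors.

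| Quantity | Exponent |
|---|---|
| Number of unknowns | $\alpha$ |
| Lower bound for every orthogonal design | $\max\{\alpha,\min\{3\alpha/2-1,\ D\}\}$ |
| Smallest regular orthogonal design | $\min\{2\alpha-1,\ D\}$ |

The lower bound is superlinear in $S$ for $2<\alpha<D$. It matches the regular construction for $\alpha\ge2(D+1)/3$.

## IV. Initial Observations

For $A,B\subseteq\mathcal U$, write
$$W(A,B)=\sum_{s\in A}\sum_{t\in B}g_{st}^2,$$
leaving the design implicit. We start with the Welch bound.

*Lemma 1:* A design of size at most $K$ satisfies $W(A,A)\ge|A|^2/K$. Also, $K_\delta(T)\ge S$ for $\delta<1$.

*Proof:* The matrix $\mathbf G_A$ is positive semidefinite, with trace $|A|$ and rank at most $K$. Apply Cauchy–Schwarz to its eigenvalues. For the second claim, note that $\mathbf G_T$ must be invertible. ■

*Lemma 2:* For every pattern and $0<\delta\le1/2$, we have $K_\delta(T)\le\lceil256S/\delta^2\rceil$.

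*Proof:* Batson, Spielman, and Srivastava [15, Theorem 3.1] proved the following. If $\sum_jv_jv_j^\top=\mathbf I$ in $\mathbb R^S$ and $d>1$, then some nonnegative combination of at most $\lceil dS\rceil$ of the summands has condition number at most $\kappa=(\sqrt d+1)^2/(\sqrt d-1)^2$.

Apply this to the vectors $2^{-M/2}(\chi_t(a))_{t\in T}$ with $d=256/\delta^2$, and rescale the combination to be the Gram matrix of a design. Its mean eigenvalue is one, so its spectrum lies in $[1/\kappa,\kappa]$. Finally, $\kappa-1\le16/\sqrt d=\delta$. ■

*Remark 2:* The classical route to a lower bound takes a nonzero function $f\ge0$ in the span of $\{\chi_s\chi_t:s,t\in T\}$. An orthogonal design integrates every translate of $f$ exactly. Translating by its heaviest point gives $K\ge f(1,\dots,1)/\|f\|_1$, with norms taken under the uniform measure. However, $f$ has at most $S^2$ terms and degree at most $2D$. Cauchy–Schwarz and hypercontractivity [16, Theorem 9.22] give
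$$f(1,\dots,1)\le S\|f\|_2\le e^{2D}S\|f\|_1.$$
Hence this route cannot give a superlinear bound at fixed order.

## V. Regular Designs

A *regular design* with $2^k$ measurements assigns a label $h_i\in\mathbb F_2^k$ to each input. It takes $a_i=(-1)^{\langle y,h_i\rangle}$ as $y$ ranges over $\mathbb F_2^k$. With $h(t)=\sum_{i\in t}h_i$, the entry $g_{st}$ is one if $h(s)=h(t)$ and zero otherwise. The design is therefore orthogonal on $T$ exactly when $h$ is injective on $T$.

Order the inputs by decreasing degree, where the degree of an input is the number of members of $T$ containing it. Let $\Delta_m$ be the degree of input $m+1$, with $\Delta_M=0$.

*Theorem 3:* For each $0\le m\le M$, there is a regular design orthogonal on $T$ with at most $\max\{(2m)^D,\,2\Delta_mS\}$ measurements.

*Proof:* Take the least $\ell\geq0$ with $2^\ell>m$, and the least $k\ge D\ell$ with $2^k>\Delta_mS$. Then $2^k$ obeys the stated bound.

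Give the first $m$ inputs the BCH labels
$$h_i=(\beta_i,\beta_i^3,\dots,\beta_i^{2D-1})\in\mathbb F_{2^\ell}^D\subseteq\mathbb F_2^k,$$
where the $\beta_i$ are distinct and nonzero. No nonempty set of at most $2D$ of these labels sums to zero. Otherwise, by squaring, the first $2D$ power sums of the corresponding $\beta_i$ would vanish, contradicting the nonsingularity of a Vandermonde matrix. This separates all pairs $s\ne t$ whose symmetric difference lies in $\{1,\dots,m\}$.

Label the other inputs in order. Each pair whose symmetric difference has largest element $i$ forbids one value of $h_i$. One member of such a pair contains $i$, so at most $\Delta_mS<2^k$ values are forbidden. ■

*Example 1:* Disjoint interactions have $\Delta_0=1$, so $K_0\le2S$. The complete pattern on $m$ inputs has $K_0\le(2m)^D\le(2D)^DS$. Both extremes in [1, Lemma 2] therefore have linear cost.

For a random pattern, a Chernoff bound gives $\Delta_0\le C(DS/M+\ln M)$ with high probability. The choices $m=0$ and $m=M$ then give the upper bound in the last row of the table. The matching lower bound is proved in the Appendix.

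*Theorem 4:* With probability at least $1-N^{-M}$, every regular design orthogonal on a random pattern has at least $\min\{N/2,\ S^2/(16M\ln N)\}$ measurements.

The proof is a union bound over labelings, which cannot work for general designs. Specifying $K\ge S$ input vectors takes about $KM$ bits, while the pattern carries at most $S\log_2N$ bits of randomness. The next section removes this obstacle.

## VI. Sketching an Arbitrary Design

In this section and the next, $\mathcal U$ is any family of $N\ge 3$ interactions. Fix a nonempty $A\subseteq\mathcal U$. For a design $\mu$, let
$$\psi(t)=\sum_{s\in A}g_{st}^2,\qquad\sigma=\sqrt{W(A,A)}=\|\mathbf G_A\|_F.$$
The quantity $\psi(t)$ measures how strongly a candidate $t$ correlates with $A$. We show that a few rows of the design are enough to estimate it.

Let $\phi(a)=(\chi_s(a))_{s\in A}$. Given $2m$ input vectors, define
$$Z_t=\left\langle\frac1m\sum_{j=1}^m\chi_t(a^{(j)})\phi(a^{(j)}),\ \frac1m\sum_{j=1}^m\chi_t(b^{(j)})\phi(b^{(j)})\right\rangle.\tag{2}$$

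*Lemma 3:* For all $t$, we have $\psi(t)\le\sigma$. If the $2m$ vectors are drawn independently from $\mu$, then
$$\mathbb EZ_t=\psi(t),\qquad\operatorname{Var}Z_t\le\frac{\sigma^2}{m^2}+\frac{2\sigma\psi(t)}m.$$

*Proof:* Let $Y=\chi_t(a)\phi(a)$ and $v=\mathbb EY$, so that $\|v\|^2=\psi(t)$. Since $\chi_t^2=1$, the second moment matrix of $Y$ is $\mathbf G_A$, whatever $t$ is. The covariance $\Sigma=\mathbf G_A-vv^\top$ satisfies $0\preceq\Sigma\preceq\mathbf G_A$. It follows that $\|v\|^2\le\|\mathbf G_A\|\le\sigma$ and $\|\Sigma\|\le\|\Sigma\|_F\le\sigma$.

Write the two averages in (2) as $v+\xi$ and $v+\xi'$. The errors are independent and centered, with covariance $\Sigma/m$. The terms $v^\top\xi$, $v^\top\xi'$, and $\xi^\top\xi'$ are centered and uncorrelated, so
$$\operatorname{Var}Z_t=\frac{2v^\top\Sigma v}m+\frac{\|\Sigma\|_F^2}{m^2}.$$
The claim follows. ■

If the design is nearly isometric on $A$, then $\sigma$ has order $\sqrt{|A|}$. Only about $\sqrt{|A|}/\lambda$ rows are then needed to resolve $\psi$ at level $\lambda$. The next lemma, proved in the Appendix, converts this into a count.

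*Lemma 4:* For each integer $m\ge1$ there is a family $\mathcal F_m$ of at most $N^{16mM}$ subsets of $\mathcal U$, depending only on $\mathcal U$, $A$, and $m$, with the following property. For every design, every $\lambda>0$, and every $0<\eta\le1$ with $m\ge100\sigma/(\eta^2\lambda)$, some $F\in\mathcal F_m$ satisfies
$$\{t:\psi(t)\ge(1+\eta)\lambda\}\subseteq F\subseteq\{t:\psi(t)>\lambda\}.$$

We can now control all designs at once.

*Lemma 5:* Fix nonempty $A,V\subseteq\mathcal U$ and $0<\eta\le1$. Let $B$ be a uniformly random $n$-element subset of $V$, and set $\Lambda=910\,\eta^{-3}M\ln^2N$. With probability at least $1-2N^{-2M}$, every design satisfies
$$W(A,B)\ge(1-2\eta)\frac n{|V|}W(A,V)-\Lambda\sqrt{W(A,A)}.$$

*Proof:* Put $p=n/|V|$. For a fixed $F$, the variable $X=|F\cap B|$ is hypergeometric with mean $\nu=p|F\cap V|$. If $\nu>0$, it obeys $\mathbb P(X\le\nu-r)\le e^{-r^2/(2\nu)}$ for $r\geq0$ [17, Theorem 2.10]. Taking $r=\eta\nu+z/(2\eta)\ge\sqrt{2\nu z}$ gives
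$$\mathbb P\left(X<(1-\eta)\nu-\frac z{2\eta}\right)\le e^{-z},$$
which also holds trivially if $\nu=0$.

Use $z=18mM\ln N$ for the members of $\mathcal F_m$. Outside an event of probability at most $\sum_{m\ge1}N^{-2mM}\le2N^{-2M}$, we obtain
$$|F\cap B|\ge(1-\eta)p|F\cap V|-\frac{9mM\ln N}\eta\quad\text{for all $m$ and all }F\in\mathcal F_m.\tag{3}$$

Assume (3) and fix any design. For $\sigma/N\le\lambda\le\sigma$, apply Lemma 4 with $m=\lceil100\sigma/(\eta^2\lambda)\rceil\le101\sigma/(\eta^2\lambda)$. This gives
$$|\{t\in B:\psi(t)>\lambda\}|\ge(1-\eta)p\,|\{t\in V:\psi(t)\ge(1+\eta)\lambda\}|-\frac{909M\ln N}{\eta^3}\cdot\frac\sigma\lambda.$$

Integrate over this range of $\lambda$. The left side contributes at most $\sum_{t\in B}\psi(t)=W(A,B)$. Since $\psi(t)\le\sigma$, each $t\in V$ is counted on the right for an interval of length at least $\psi(t)/(1+\eta)-\sigma/N$. Hence
$$W(A,B)\ge\frac{1-\eta}{1+\eta}\,pW(A,V)-\sigma-909\,\eta^{-3}M\sigma\ln^2N,$$
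which implies the claim. ■

Small values of $\lambda$ need long sketches, but they enter the integral with little weight. Each dyadic range of $\lambda$ costs the same, so only a logarithm is lost.

## VII. Lower Bounds for Arbitrary Designs

We apply Lemma 5 twice, once to each half of the pattern.

*Theorem 5:* Let $0<\epsilon\le1$. With probability at least $1-4N^{-M}$, a random pattern has the following property. For every $K\ge S$ and every design $\mu$ of size at most $K$,
$$\mathcal E_T(\mu)\ge\frac{1-\epsilon}K-\frac1N-\frac{CM\ln^2N}{\epsilon^3S^{3/2}}.\tag{4}$$

*Proof:* Set $\eta=\epsilon/5$ and take $\Lambda$ from Lemma 5. We prove (4) with last term $12\Lambda/S^{3/2}$. This term exceeds one if $\eta<1/N$, so we may assume $\eta\ge1/N$.

Let $n=\lfloor S/2\rfloor\ge S/3$ and $n'=S-n\ge S/2$. Split $T$ uniformly at random into parts $T_1,T_2$ of sizes $n,n'$. Then $T_1$ is a uniform subset of $\mathcal U$. Conditionally on $T_1$, the set $T_2$ is a uniform subset of $\mathcal U\setminus T_1$. Call the split *good* if every design satisfies both
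$$W(\mathcal U,T_1)\ge(1-2\eta)\frac nNW(\mathcal U,\mathcal U)-\Lambda\sqrt{W(\mathcal U,\mathcal U)},\tag{5}$$
$$W(T_1,T_2)\ge(1-2\eta)\frac{n'}{N-n}W(T_1,\mathcal U\setminus T_1)-\Lambda\sqrt{W(T_1,T_1)}.\tag{6}$$

By Lemma 5, the split is bad with probability at most $4N^{-2M}$. By Markov's inequality, with probability at least $1-4N^{-M}$ over $T$, the fraction of bad splits is at most $N^{-M}\le\eta$. Fix such a pattern and a design of size at most $K$.

We may assume $\mathcal E_T\le1/K$, since otherwise (4) holds. Then every split satisfies
$$W(T_1,T_1)\le S+S(S-1)\mathcal E_T\le2S.\tag{7}$$

Consider a good split. Put $w=W(\mathcal U,\mathcal U)/N^2$, so that $w\ge1/K$ by Lemma 1. The right side of (5) equals $nNw\,(1-2\eta-\Lambda/(n\sqrt w))$. Therefore
$$\frac{W(\mathcal U,T_1)}{nN}\ge\frac1K\left(1-2\eta-\frac{\Lambda\sqrt K}n\right)\ge\frac{1-2\eta}K-\frac{3\Lambda}{S^{3/2}}.\tag{8}$$
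The first inequality uses $w\ge1/K$ if the expression in parentheses is nonnegative, and is trivial otherwise. The second uses $K\ge S$.

For any split, define the nonnegative quantity
$$Q=\frac1{nN}\left(\frac{N-n}{n'}W(T_1,T_2)+W(T_1,T_1)\right).$$
We have $W(T_1,\mathcal U\setminus T_1)=W(\mathcal U,T_1)-W(T_1,T_1)$. Thus (6)–(8) show that every good split satisfies
$$Q\ge(1-2\eta)\frac{W(\mathcal U,T_1)}{nN}-\frac{\Lambda\sqrt{2S}}{nn'}\ge\frac{1-4\eta}K-\frac{12\Lambda}{S^{3/2}}.\tag{9}$$

Now average over all splits of $T$. The mean of $W(T_1,T_2)$ is $nn'\mathcal E_T$, and the mean of $W(T_1,T_1)$ is $n+n(n-1)\mathcal E_T$. The mean of $Q$ is therefore
$$\frac{1+(N-1)\mathcal E_T}N\le\mathcal E_T+\frac1N.$$
Since $Q\ge0$ always, and (9) holds for at least a fraction $1-\eta$ of the splits,
$$\mathcal E_T+\frac1N\ge\frac{1-5\eta}K-\frac{12\Lambda}{S^{3/2}}.$$
This is (4). ■

The next two corollaries are asymptotic as $M\to\infty$.

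*Corollary 1:* If $S\le K=o(K^*)$, then with probability tending to one a random pattern satisfies
$$\min_{\mu\text{ of size at most }K}\mathcal E_T(\mu)=\frac{1-o(1)}K.$$
For $K$ i.i.d. uniform inputs, the expectation of $\mathcal E_T$ is exactly $1/K$.

*Proof:* For i.i.d. inputs and $s\ne t$, the entry $g_{st}$ is an average of $K$ independent uniform signs. This gives the expectation and the upper bound. For the lower bound, use Theorem 5 with $\epsilon=(K/K^*)^{1/4}$. ■

*Corollary 2:* Fix $D\ge3$. Divide $M=DL$ inputs into $D$ groups of size $L=2^\ell$. Let $\mathcal U$ consist of the $N=L^D$ interactions with one input from each group. If $S/(NM\ln^2N)^{2/3}\to\infty$, then with probability tending to one a random pattern satisfies
$$K_0(T)=(1-o(1))N.$$

*Proof:* Label group $j$ bijectively by the $j$th factor of $(\mathbb F_2^\ell)^D$. This regular design has $N$ measurements and is orthogonal on all of $\mathcal U$. For the lower bound, set $\mathcal E_T=0$ in (4) and let $\epsilon\to0$ slowly. ■

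For example, $L^{8/3}\ln^2L$ random triples require asymptotically as many measurements as all $L^3$ triples.

*Proof of Theorem 1:* The upper bounds are Lemma 2 and Theorem 3 with $m=M$. For the lower bound, take $\epsilon=1/2$ in Theorem 5. A design of size $K$ with $\|\mathbf G_T-\mathbf I\|\le\delta\leq1/2$ has $K\ge S$. Combining (1) and (4) gives
$$\frac1{2K}\le\frac{2\delta^2}S+\frac1N+\frac{CM\ln^2N}{S^{3/2}},$$
and the claim follows. ■

*Proof of Theorem 2:* The degrees sum to $DS$, so $\Delta_m\le DS/(m+1)$. Theorem 3 with $m=\min\{M,\lceil S^{2/(D+1)}\rceil\}$ gives the upper bound.

For the general lower bound, choose $M=\lceil(S^{3/2}/\ln^2S)^{1/(D+1)}\rceil$. When $D\ge3$ and $S$ is large, we have $N\ge S$ and $K^*\ge c_DM^D$, so Theorem 1 applies. For regular designs, choose $M=\lceil(S^2/\ln S)^{1/(D+1)}\rceil$ and apply Theorem 4 in the same way. ■

## VIII. Extensions

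The proof of Theorem 5 uses only two facts about the monomials: they have modulus one, and their domain has at most $2^M$ points. It therefore holds for any $N$ complex functions with these properties. One uses Hermitian Gram matrices, replaces $g_{st}^2$ by $|g_{st}|^2$, takes $Y=\overline{\chi_t}\phi$ in Lemma 3, and thresholds the real part of $Z_t$.

As an application, let $T$ be a random set of $S$ frequencies in $\{1,\dots,N\}$. Suppose a quadrature with $K$ nodes and positive weights integrates $|f|^2$ exactly for every trigonometric polynomial $f$ with frequencies in $T$. Then $\mathbf G_T=\mathbf I$ and $K\ge S$. Rounding the nodes in $\mathbb R/\mathbb Z$ to multiples of $N^{-3}$ leaves $\mathcal E_T\le\pi^2/N^4\le1/N$. Theorem 5 with $M=\lceil3\log_2N\rceil$ shows that, with high probability, every such quadrature has
$$K\ge c\min\{N,\ S^{3/2}/\ln^3N\}.$$
Superlinear cost thus occurs for typical frequency sets, and not only for special ones such as those in [9].

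Two questions remain open. First, we have not closed the gap between $S^{3/2}/M$ and $S^2/M$. We expect the regular designs of Section V to be optimal for random patterns up to logarithmic factors. Second, Theorem 5 gives no superlinear bound for $D=2$, where $M\ge\sqrt S$. Some patterns of pairwise interactions require $S^{4/3-o(1)}$ measurements from a regular design, but we do not know whether a nonregular design can always achieve $O(S)$.

## Appendix

### A. Proof of Theorem 4

Let $K$ be the largest power of two not exceeding $\min\{N/2,\,S^2/(16M\ln N)\}$. If there is none, the claim is trivial. A labeling by a smaller space embeds in one with $K$ elements. It therefore suffices to show that no labeling by this space is injective on $T$, since the next power of two exceeds the claimed bound. This is automatic if $K<S$, so assume $K\ge S$.

A fixed labeling partitions $\mathcal U$ into $K$ classes according to $h(t)$. The number of patterns on which it is injective is the $S$th elementary symmetric function of the class sizes. By Maclaurin's inequality, this is at most $\binom KS(N/K)^S$. The probability of injectivity is therefore at most
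$$\prod_{j=0}^{S-1}\frac{1-j/K}{1-j/N}\le\exp\left(-\binom S2\Big(\frac1K-\frac1N\Big)\right)\le e^{-S^2/(8K)}\le N^{-2M}.$$
A union bound over the $K^M\le N^M$ labelings finishes the proof. ■

### B. Proof of Lemma 4

Let $R$ be the least odd integer greater than $8\ln N$, so that $R\le10\ln N$. A *sketch* is a list of $R$ batches, each containing $2m$ points of $\{-1,1\}^M$. For each $t$, compute (2) from every batch and let $\widetilde Z_t$ be the median of the $R$ values. This function of $t$ depends only on $A$ and the sketch.

Let $\mathcal F_m$ consist of the sets $\{t:\widetilde Z_t>\theta\}$, over all sketches and all real $\theta$. Each sketch yields at most $N+1$ sets, so
$$|\mathcal F_m|\le2^{2mRM}(N+1)\le N^{16mM}.$$

Fix a design and parameters as in the lemma, and put $\theta=(1+\eta/2)\lambda$. Draw all points of the sketch independently from the design. Consider any $t$ with $\psi(t)\le\lambda$ or $\psi(t)\ge(1+\eta)\lambda$, and let $d=|\psi(t)-\theta|$. In either case,
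$$d\ge\frac{\eta\lambda}2,\qquad\psi(t)\le\theta+d\le\frac{4d}\eta.$$
The assumption on $m$ gives $\sigma/m\le\eta^2\lambda/100\le\eta d/50$. By Lemma 3,
$$\operatorname{Var}Z_t\le\left(\frac{\eta d}{50}\right)^2+2\cdot\frac{\eta d}{50}\cdot\frac{4d}\eta\le\frac{d^2}4.$$

By Chebyshev's inequality, each batch places $Z_t$ strictly on the same side of $\theta$ as $\psi(t)$ with probability at least $3/4$. By Hoeffding's inequality, the median fails to do so with probability at most $e^{-R/8}<1/N$. Some sketch therefore succeeds for all such $t$ simultaneously. Its set $\{t:\widetilde Z_t>\theta\}$ is the required $F$. ■
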